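# Robust PCA When Almost Every Entry Is an Outlier: The Role of the Outlier Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider robust PCA for an $M\times L$ matrix, $M\le L$, that is a rank-$N$ product of Gaussian factors, has unit entry variance, and is observed through i.i.d. additive errors with a known distribution. Let $J(h)$ be $h^2$ times the Fisher information of that distribution after Gaussian smoothing at scale $h$. For every symmetric error distribution, we give a polynomial-time algorithm that attains entrywise error $\epsilon$ if $N/M$ lies below $J(h)$, by a polylogarithmic factor, at all scales from $\epsilon$ up to a polylogarithm. Conversely, if $N$ is large and $N/M$ lies well above $J(h)$ at one scale well below 1, then robust PCA contains a regression problem on which low-degree estimators barely improve on the trivial guess. This is evidence of hardness, not a proof of it. When only a fraction $p\le1/2$ of the entries is clean and the outliers have amplitude at least $1/L$, the criterion gives exact recovery, up to logarithmic factors, at rank $p^{4/3}M$ for Gaussian outliers and at the optimal rank $pM$ for uniform outliers. In both cases, principal component pursuit fails beyond rank of order $p^2M$.

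## I. Introduction

This paper concerns the following *robust PCA* (RPCA) problem: estimate $Z\in\mathbb R^{M\times L}$ from

$$Y=Z+E,\qquad Z=AX/\sqrt N. \tag{1}$$

Here $3\le M\le L$, the factors $A\in\mathbb R^{M\times N}$ and $X\in\mathbb R^{N\times L}$ have i.i.d. $\mathcal N(0,1)$ entries, and $E$ has i.i.d. entries with a known law $P$, which may depend on the dimensions. The three matrices are independent. The main example is

$$P=p\,\delta_0+(1-p)P_{\rm out}, \tag{2}$$

in which a fraction $p$ of the entries is clean.

Parker, Schniter, and Cevher [1] apply their BiG-AMP algorithm to this problem. They model $P_{\rm out}$ as Gaussian and draw it uniform in their experiments. All of the phase transitions that they measure stay well short of the feasibility boundary $N(M+L-N)=pML$, although BiG-AMP nearly reaches that boundary in matrix completion. They attribute the gap to the unknown outlier locations, and they regard outliers of the same size as the signal as the hardest case.

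We ask how this gap depends on the *distribution* of the outliers. In particular, are the two distributions in [1] interchangeable? The answer is clearest for small $p$, where we obtain the following, up to logarithmic factors.

1. *Gaussian outliers.* At unit variance, rank $p^{4/3}M$ is exactly recoverable in polynomial time, and a low-degree lower bound matches this rank. Increasing the standard deviation changes neither bound until it exceeds $p^{-2/3}$.
2. *Uniform outliers.* Rank $pM$ is exactly recoverable in polynomial time. This is the order of the feasibility boundary.
3. *Convex methods.* Principal component pursuit (PCP) fails beyond rank $p^2M$ for both distributions, however it is tuned.
4. *Unlimited computation.* For both distributions, RPCA is essentially no harder than matrix completion.

For example, at $p=M^{-0.6}$ we recover rank about $M^{0.2}$ under Gaussian outliers and about $M^{0.4}$ under uniform outliers, whereas PCP fails at rank one. The first two items are cases of a single criterion that covers every symmetric $P$.

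The relevant earlier work falls into three groups. First, PCP [2] tolerates dense errors with random signs [3]. Chen, Jalali, Sanghavi, and Caramanis [4, Thm. 2] prove exact recovery up to rank of order $p^2M/(\mu\log^6M)$ for $\mu$-incoherent square matrices, and the same power of $p$ appears for Huber-type estimators [5]. Those results allow deterministic matrices and unknown outlier magnitudes, which ours do not. We know of no earlier polynomial-time RPCA guarantee with a better power of $p$, even under (1).

Second, message-passing heuristics predict phase transitions when $N$ is proportional to $M$. The first predictions [6] rest on an approximation later argued to be inexact [7]. He, Chen, Ma, Zhang, and Yuan [8] conjecture a state evolution for an orthogonal AMP. Conditionally on it, they derive a recovery criterion involving the same scalar function as ours, which is familiar from compressive sensing [9], and they observe that stronger outliers can help. Our guarantee is unconditional and allows $p$ to vanish polynomially, but it loses logarithmic factors. We do not analyze BiG-AMP itself.

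Third, Compton and Schramm [10] study linear regression in dimension $d$ when $m$ of $n$ samples are noiseless and the rest have Gaussian noise. They obtain exact recovery for $m\gg d^{3/4}n^{1/4}$ and give evidence that this is the computational threshold. The exponent $4/3$ is therefore theirs for the linear problem, and it has a precursor in mean estimation [11]. What is new here is that the design is unknown, that the dimension needed is still linear in the rank, and that both bounds hold for general error laws.

We also borrow one-step estimation [12], alternating regression on fresh samples [13], the Gromov–Milman passage from a Poincaré inequality to tail bounds [14], low-degree estimation [15], and the van Trees argument [16].

Section II states the results. Sections III and IV describe and analyze the algorithm, Sec. V proves the converse, Sec. VI treats Gaussian and uniform outliers, and Sec. VII concludes.

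*Notation:* For a matrix, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_{2,\infty}$ the largest Euclidean row norm, $\|\cdot\|_\infty$ the largest absolute entry, and $\sigma_N(\cdot)$ the $N$th singular value. We write $(\cdot)^+$ for the pseudo-inverse and $\circ$ for the entrywise product. Scalar functions act entrywise. The standard normal density is $\varphi$. The letter $C$ denotes absolute constants, and $\asymp$ denotes equality up to such constants.

## II. Main Results

### A. The Information Profile

Let $e\sim P$ and $g\sim\mathcal N(0,1)$ be independent, and let $q_h$ be the density of $e+hg$. Define

$$J(h)\triangleq \mathrm E\big\{\mathrm E\{g\mid e+hg\}^2\big\}=h^2\int\frac{(q_h')^2}{q_h}\in(0,1]. \tag{3}$$

In the notation of [1], this is the average of $\nu^p\nu^s$ when the prediction error is Gaussian with variance $\nu^p=h^2$. Heuristically, one iteration multiplies that variance by a factor of order $N/(MJ(h))$. Progress should therefore continue until the first scale at which $J(h)$ drops below $N/M$.

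### B. Recovery

**Theorem 1.** *There is an absolute constant $c$ for which the following holds. Let $P$ be symmetric, let $0<\epsilon\le1$, and put*

$$\Lambda=\log^c(L/\epsilon),\qquad \kappa=\inf_{\epsilon\le h\le\Lambda}J(h).$$

*If $N\le\kappa M/\Lambda$, then the algorithm of Sec. III returns $\hat Z$ with $\|\hat Z-Z\|_\infty\le\epsilon$, with probability at least $1-L^{-10}$.*

The algorithm uses $\mathrm{poly}(L,\log(1/\epsilon))$ real arithmetic operations and evaluations of scalar functions determined by $P$. No moment, smoothness, or shape condition is placed on $P$ beyond symmetry. In particular, $P$ may include dense noise.

### C. A Low-Degree Converse

Consider estimating $\theta$ from $(A,y)$, where $A$ is as in (1) and

$$y=A\theta+e,\qquad \theta\sim\mathcal N(0,H^2I_N/N),\qquad e\sim P^{\otimes M}. \tag{4}$$

This is one column of (1) after $A$ has been revealed and the uncertainty has been reduced to scale $H$. The estimate $0$ has mean-squared error $H^2$.

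An estimator has *row degree* at most $D$ if, for each fixed $y$, it is a polynomial of degree at most $D$ in each row of $A$ separately. Its total degree and its dependence on $y$ are unrestricted. For instance, $A^{\mathsf T}\psi(y)$ has row degree one for every function $\psi$.

**Theorem 2.** *Let $P$ be arbitrary, $N\ge8$, $D\ge1$, $h>0$, and $H=12\sqrt D\,h$.*

*(a) Every estimator of row degree at most $D$ satisfies*

$$\mathrm E\|\hat\theta-\theta\|^2\ge H^2\Big(1-e^{-N/4}-CD^6\,\frac{MJ(h)}{N}\Big).$$

*(b) Suppose $H\le1$ and $M\ge16N$. Given samples from $P$, one call to an algorithm for (1) that has entrywise error at most $\epsilon$ with probability $1-\pi$ yields $\|\hat\theta-\theta\|\le2\epsilon$ in (4) with probability at least $1-\pi-e^{-M/32}$. The overhead is polynomial.*

Thus an RPCA algorithm that passes a scale with $J(h)\ll N/M$ must outperform every estimator of low row degree on (4). This does not exclude all efficient algorithms. Exhaustive search is efficient for (4) when $N$ is bounded, and lattice reduction can beat low-degree bounds on exactly discrete data [17].

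### D. Gaussian and Uniform Outliers

**Corollary 3.** *Let $P$ be as in (2), with $0<p\le1/2$ and amplitude $\sigma\ge1/L$, and put*

$$\kappa_*=\begin{cases}\min\{p,\ \max(p^{4/3},\,p^2\sigma)\}, & P_{\rm out}=\mathcal N(0,\sigma^2),\\ p, & P_{\rm out}=\mathrm{Unif}[-\sigma,\sigma].\end{cases}$$

*(a) If $N\le\kappa_*M/\log^{C}L$, then $Z$ is exactly recoverable in polynomial time, with probability tending to one as $L\to\infty$.*

*(b) In the Gaussian case, for $N\ge8$ and each $D\ge1$, there is an $H\le1$ at which every estimator of row degree at most $D$ for (4) has mean-squared error at least $H^2(1-e^{-N/4}-CD^7\kappa_*M/N)$.*

As for PCP, exact recovery means that $Z$ is the unique solution of a convex program constructed from the data.

## III. The Algorithm

### A. Parameters and Batches

Set

$$K=\lceil c_0\log(L/\epsilon)\rceil,\qquad \eta=K^{-c_1},\qquad n=K\lfloor M/K^2\rfloor,\qquad \gamma=N/n .$$

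We write $a\lesssim b$ if $a\le K^Cb$, where $C$ depends neither on $c_0,c_1$ nor on an iteration index. Only finitely many such exponents occur, and we choose $c_1$ large compared with all of them. We then choose $c_0$ so that $K$ exceeds any required absolute constant, $11L^2\le e^{K/2}$, and $2^{1-K}\le\eta^3\epsilon$. Finally, we choose $c$ so that $\Lambda\ge2K\eta^{-8}$. The hypothesis of Theorem 1 then gives

$$\gamma\le\eta^8\kappa,\qquad J(h)\ge\kappa\ge e^{-K}\quad\text{for }\epsilon\le h\le\eta^{-3}. \tag{5}$$

A *batch* is a set of $n$ rows or of $n$ columns, divided into $K$ equal groups numbered $0,\dots,K-1$. Its *factor* $F\in\mathbb R^{n\times N}$ consists of the corresponding rows of $A/\sqrt N$ or of $X^{\mathsf T}/\sqrt N$. The subscript $[t]$ selects the rows in group $t$.

### B. The Scalar Nonlinearity

At each scale we use a clipped and smoothed score function, constructed in Appendix A.

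**Lemma 4.** *If $P$ is symmetric and $J(h)\ge e^{-K}$, there is a smooth odd function $\psi_h$ with the following properties. The even function*

$$\omega(t)\triangleq\max_{0\le k\le2}\ \sup_{|d|\le h}h^{k-1}|\psi_h^{(k)}(t+d)|$$

*satisfies $\sup\omega\lesssim1/J(h)$ and $\mathrm E\,\omega(e)^2\lesssim1/J(h)$. The bias $b(d)\triangleq\mathrm E\,\psi_h(e+d)-d$ satisfies $b(0)=b'(0)=0$, and $|b''(d)|\lesssim1/h$ for $|d|\le h/K$.*

### C. Algorithm Summary

Cover the matrix by $n\times n$ blocks, allowing overlaps, and estimate each block separately. For a given block, choose disjoint batches $S_{-1},S_0,\dots,S_K$ that alternate between rows and columns, with $S_{K-1}$ and $S_K$ indexing the block. Let $Y[S,S']$ be the submatrix determined by $S$ and $S'$, transposed if necessary so that $S$ indexes its rows.

**Table I. Estimation of one block**

| Operation | Step |
|:--|--:|
| $\hat U\leftarrow$ top $N$ left singular vectors of $\psi_{\eta^{-3}}(Y[S_0,S_{-1}])$ | (I1) |
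| $\hat F\leftarrow$ a minimizer, to within $\eta$, of $\lVert\hat F-\hat U\rVert$ subject to $\lVert\hat F\rVert_{2,\infty}\le4K\sqrt\gamma$ | (I2) |
| **for** $j=0,\dots,K-1$ | |
| $\quad r\leftarrow\max(2^{-j},\eta^3\epsilon)$, $\ Y'\leftarrow Y[S_j,S_{j+1}]$, $\ \hat Z\leftarrow0$ | (R1) |
| $\quad$ **for** $t=0,\dots,K-1$ | |
| $\qquad h_t\leftarrow\eta^{-3}\max(2^{-t},r)$ | (R2) |
| $\qquad \hat Z\leftarrow\hat Z+\hat F\,(\hat F_{[t]})^+\,\psi_{h_t}\big((Y'-\hat Z)_{[t]}\big)$ | (R3) |
| $\quad\hat F\leftarrow$ a matrix whose columns are a basis of the row space of $\hat Z$ | (R4) |
| **return** the last $\hat Z$ | |

Each outer iteration, or *sweep*, regresses a fresh batch on the subspace estimated in the previous sweep. Step (R3) depends on $\hat F$ only through its range, so the analysis may use any basis of that range.

## IV. Analysis of the Algorithm

Lemma 4 is useful only while every prediction error stays inside a window. The bias is small there, but projection onto an $N$-dimensional subspace can enlarge the maximum entry of a vector by a factor of $\sqrt N$. We avoid this loss by tracking the sensitivity of the error to sign changes in the data.

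### A. Concentration Tools

We use the matrix Bernstein inequality [18] in the following form. Let $W_i$ be independent matrices with dimensions at most $2L$ and $\|W_i\|\le\beta$. If they are centered, then with probability at least $1-e^{-K^2}$,

$$\Big\|\sum W_i\Big\|\lesssim\Big\|\sum \mathrm E\,W_iW_i^{\mathsf T}\Big\|^{1/2}+\Big\|\sum \mathrm E\,W_i^{\mathsf T}W_i\Big\|^{1/2}+\beta. \tag{6}$$

If they are instead positive semidefinite, then with the same probability,

$$\Big\|\sum W_i\Big\|\lesssim\Big\|\sum \mathrm E\,W_i\Big\|+\beta. \tag{7}$$

Let $\zeta\in\mathbb R^k$ have independent symmetric coordinates, and let $\zeta^{(j)}$ be $\zeta$ with coordinate $j$ negated. For a scalar or vector function $f$, let $\nabla f$ be the matrix whose $j$th column is $f(\zeta^{(j)})-f(\zeta)$.

**Lemma 5.** *If $f$ is scalar and odd, and $\Pr\{\|\nabla f\|>a\}\le\pi$, then $\Pr\{|f|>2ia\}\le4^{-i}+3k\pi$ for every integer $i\ge0$.*

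*Proof.* Condition on the magnitudes of the coordinates. Put $f_i=\min\{(f-2ia)_+,2a\}$ and $p_i=\Pr\{f>2ia\}$. Since $f$ is odd, $f_i$ vanishes with probability at least $1/2$, and so $\operatorname{var}f_i\ge\frac12\mathrm Ef_i^2\ge2a^2p_{i+1}$. The Poincaré inequality on the discrete cube gives

$$\operatorname{var}f_i\le\tfrac12\,\mathrm E\sum_j\big(f_i(\zeta)-f_i(\zeta^{(j)})\big)_+^2\le\tfrac12a^2p_i+2a^2k\Pr\{\|\nabla f\|>a\}.$$

After averaging over the magnitudes, $p_{i+1}\le p_i/4+k\pi$. Iterate from $p_0\le1/2$ and use symmetry. ∎

Call a factor $F$ *regular* if

$$\frac1{2\sqrt\gamma}\le\sigma_N(F)\le\|F\|\le\frac2{\sqrt\gamma},\qquad \|F\|_{2,\infty}\le2K,\qquad \sigma_N(F_{[t]})\ge\frac1{2\sqrt{K\gamma}}\ \ \forall t .$$

The singular values of a standard Gaussian $m\times N$ matrix, $m\ge N$, lie within $\sqrt N+s$ of $\sqrt m$ with probability at least $1-2e^{-s^2/2}$ [19]. By this bound, Gaussian concentration of the row norms, and (5), a factor is regular with probability at least $1-e^{-K^2}$.

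Call a subspace *$r$-accurate* for $F$ if it is the range of $F+R$ for some $R$ with

$$\sqrt\gamma\,\|R\|\le r/K^2,\qquad \|R\|_{2,\infty}\le K^2r. \tag{8}$$

Finally, define $\|B\|_\diamond=\max\{\sqrt\gamma\|B\|,\|B\|_{2,\infty}\}$. Note that $\|BB'\|_\diamond\le\|B\|_\diamond\|B'\|$.

### B. One Column

**Lemma 6.** *Fix a regular $F$ and $\hat F=F+R$, where $R$ satisfies (8) and $\eta^3\epsilon\le r\le1$. Let $x\sim\mathcal N(0,I_N)$ and $e\sim P^{\otimes n}$ be independent, and put $z=Fx$. The inner loop of Table I, applied to $z+e$, returns*

$$\hat z=\hat F(Gx+\xi),$$

*where $G$ is deterministic and $\|G^{-1}\|\le2$. For any fixed unit vector $v$, each of the bounds*

$$\|\hat z-z\|_\infty\le r/\eta^3,\qquad |v^{\mathsf T}\xi|\lesssim\eta r$$

*fails with probability at most $e^{-K^2/3}$.*

*Proof.* Put $Q_t=(\hat F_{[t]})^+$, with columns $q_i$. Regularity and (8) give $\sigma_N(\hat F_{[t]})\ge1/(4\sqrt{K\gamma})$. Since $q_i$ is $(\hat F_{[t]}^{\mathsf T}\hat F_{[t]})^{-1}$ applied to a row of $\hat F$, we have

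$$\|\hat F\|_\diamond\lesssim1,\qquad\|Q_t\|\lesssim\sqrt\gamma,\qquad\|q_i\|\lesssim\gamma,\qquad\|Q_tR_{[t]}\|\le r/2. \tag{9}$$

Let $\hat z^t$ be the $t$th iterate, and set

$$d^t=z-\hat z^t,\qquad u^t=\psi_{h_t}\big(e_{[t]}+d^t_{[t]}\big)-d^t_{[t]}.$$

Because $\hat z^t$ lies in the range of $\hat F$, step (R3) reads

$$\hat z^{t+1}=\hat F\big[(I-Q_tR_{[t]})x+Q_tu^t\big],\qquad d^{t+1}=(\hat FQ_tR_{[t]}-R)x-\hat FQ_tu^t. \tag{10}$$

All of these vectors are odd functions of $\zeta=(x,e)$, which has at most $2n$ coordinates.

Put $r_t=\eta^2h_t=\eta^{-1}\max(2^{-t},r)$ and $\pi_t=\Pr\{\|\nabla d^t\|_\diamond>r_t\}$. We bound $\pi_t$ by induction. The event $\|x\|_\infty\le2K$ fails with probability at most $e^{-K^2}$. On that event $\|\nabla d^0\|_\diamond=2\|F\operatorname{diag}(x)\|_\diamond\lesssim1$, so $\pi_0\le e^{-K^2}$.

For the inductive step, write $B=\nabla d^t$, $d=d^t$, $h=h_t$, and $\psi=\psi_h$. Lemma 5, applied to each entry of $d$, shows that

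$$\|B\|_\diamond\le r_t\quad\text{and}\quad\|d\|_\infty\le2K^2r_t \tag{11}$$

hold except with probability $7n^2\pi_t+ne^{-K^2}$. Both $d$ and $B$ depend only on $x$ and on the errors in groups before $t$. Call these the *old* coordinates. Condition on them, and assume (11). Then all $d_i$ and $d_i+B_{ij}$ lie in $[-h/K,h/K]$. The Schur test also gives

$$\|B\circ B\|\le\|B\|_{2,\infty}\|B\|\le\eta^2h\|B\|. \tag{12}$$

We claim that, with conditional probability at least $1-2e^{-K^2}$,

$$\|Q_t\nabla u^t\|\lesssim\eta^2r_t. \tag{13}$$

For $i$ in group $t$ and an old coordinate $j$, we have $(\nabla u^t)_{ij}=w_{ij}-B_{ij}$, where

$$w_{ij}=\psi(e_i+d_i+B_{ij})-\psi(e_i+d_i).$$

There are three contributions to (13).

*1) Mean of the old columns.* The conditional mean of $w_{ij}-B_{ij}$ is

$$b(d_i+B_{ij})-b(d_i)=b'(d_i)B_{ij}+\Theta_{ij}B_{ij}^2,$$

where $|b'(d_i)|\lesssim\eta^2$ and $|\Theta_{ij}|\lesssim1/h$ by Lemma 4. By (12), this matrix has norm $\lesssim\eta^2\|B\|$. Its product with $Q_t$ therefore has norm $\lesssim\eta^2\sqrt\gamma\|B\|\le\eta^2r_t$.

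*2) Fluctuation of the old columns.* With $w_i=(w_{ij})_j$, this term is $\sum_iq_i(w_i-\mathrm Ew_i)^{\mathsf T}$, a sum of independent centered matrices. Since $\|w_i\|\le\omega(e_i)r_t$, each summand has norm $\lesssim\gamma r_t/\kappa$. The first variance in (6) is at most

$$\|Q_t\|^2\max_i\mathrm E\|w_i\|^2\lesssim\gamma r_t^2/\kappa.$$

For the second, Taylor's formula gives, for each unit vector $a$,

$$|w_i^{\mathsf T}a|\le\omega(e_i)\Big(|(Ba)_i|+h^{-1}\big((B\circ B)|a|\big)_i\Big).$$

Hence $\sum_i\mathrm E(w_i^{\mathsf T}a)^2\lesssim\|B\|^2/\kappa$ by (12). Multiplying by $\max_i\|q_i\|^2$ again gives $\lesssim\gamma r_t^2/\kappa$. By (5) and (6), the fluctuation has norm $\lesssim r_t\sqrt{\gamma/\kappa}\le\eta^4r_t$.

*3) The remaining columns.* Negating $e_i$, for $i$ in group $t$, changes only $u_i^t$, and by at most $2h\,\omega(e_i)$. Later groups have no effect. The squared contribution is thus at most $4h^2\|\sum_i\omega(e_i)^2q_iq_i^{\mathsf T}\|$. By (7), this is

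$$\lesssim h^2(\gamma/\kappa+\gamma^2/\kappa^2)\le2\eta^4r_t^2.$$

This proves (13). If also $\|x\|_\infty\le2K$, then (8)–(10) and (13) give

$$\|\nabla d^{t+1}\|_\diamond\lesssim r+\eta^2r_t\le2\eta r_t .$$

By the choice of $c_1$, the left side is at most $r_t/2\le r_{t+1}$. Consequently $\pi_{t+1}\le7n^2\pi_t+4ne^{-K^2}$, and

$$\pi_t\le(11n^2)^te^{-K^2}\le e^{-K^2/2}\qquad(t\le K).$$

The same calculation bounds the unconditional failure probability of (13) by $e^{-K^2/2}$.

Now take $G=I-Q_{K-1}R_{[K-1]}$ and $\xi=Q_{K-1}u^{K-1}$ in (10), and note that $r_{K-1}=r_K=r/\eta$. The bound on $G^{-1}$ follows from (9). The other two bounds follow from Lemma 5 with $i=K^2$, applied to the entries of $d^K$ and, using (13), to $v^{\mathsf T}\xi$. ∎

### C. One Sweep

**Lemma 7.** *Suppose that a sweep starts from a subspace that is $r$-accurate for a regular $F$, with $\eta^3\epsilon\le r\le1$. Suppose also that the next factor $F'$ and the errors in the block are independent of $F$ and of this subspace. With probability at least $1-e^{-K^2/4}$, the block estimate has entrywise error at most $r/\eta^3$, and its row space is $(r/2)$-accurate for $F'$.*

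*Proof.* Given $F$ and the subspace, the $n$ columns are independent instances of Lemma 6. A union bound gives the first assertion.

Applying Lemma 6 to the coordinate vectors gives $\|\xi\|\lesssim\eta r\sqrt N$, except with probability $Ne^{-K^2/3}$. Replace $\xi$ by zero when this bound fails. By Lemma 6 again, the truncated vector has second moment $\lesssim\eta^2r^2(1+Ne^{-K^2/3})$ in every direction. Thus, by (7), the matrix $\Xi=[\xi_1,\dots,\xi_n]$ satisfies $\|\Xi\|\lesssim\eta r\sqrt n$, and so $\|\Xi^{\mathsf T}/\sqrt N\|_\diamond\lesssim\eta r$.

The block estimate is $\hat F(\sqrt N\,GF'^{\mathsf T}+\Xi)$. Its row space is the range of $F'+R'$, where $R'=\Xi^{\mathsf T}G^{-\mathsf T}/\sqrt N$. Since $\|R'\|_\diamond\lesssim\eta r$, condition (8) holds with $r/2$. ∎

### D. Initialization

**Lemma 8.** *With probability at least $1-e^{-K^2/4}$, steps (I1)–(I2) produce a subspace that is $1$-accurate for the factor $F$ of $S_0$.*

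*Proof.* Condition on a regular $F$, and put $h=\eta^{-3}$. For a column $z=Fx$, let $\bar z$ be $z$ clipped entrywise to $[-4K^2,4K^2]$, and put $u=\psi_h(e+\bar z)-\bar z$. Except with probability $e^{-K^2}$, no entry of the block is clipped.

Given $x$, the entries of $u$ are independent, with means $b(\bar z_i)$ and variances $\lesssim h^2/\kappa$. The map $x\mapsto b(\bar z)$ is odd and has Lipschitz constant $\lesssim\|F\|/h$. The Gaussian Poincaré inequality therefore gives

$$\|\mathrm E\,uu^{\mathsf T}\|\lesssim h^2/\kappa+1/(h^2\gamma)\le2\eta^2/\gamma .$$

Applying (7) to $\sum_i\omega(e_i)^2$, and using $\kappa\ge1/n$, gives $\|u\|^2\lesssim h^2n/\kappa\le\eta^2n/\gamma$, except with probability $e^{-K^2}$. Truncate $u$ to this event and apply (7) to the $n$ independent columns. It follows that the matrix in (I1) differs from the true block by $\lesssim\eta\sqrt{n/\gamma}$ in spectral norm.

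When both factors are regular, the true block has $\sigma_N\ge\frac14\sqrt{n/\gamma}$. By Wedin's bound, the range of $F$ then has an orthonormal basis $U$ with $\|\hat U-U\|\lesssim\eta$. Write $F=UT$, so that $\|T\|\le2/\sqrt\gamma$ and $\|T^{-1}\|\le2\sqrt\gamma$. Then $U$ is feasible in (I2), whence $\|\hat F-U\|\lesssim\eta$.

The matrix $R=(\hat F-U)T$ now satisfies $\sqrt\gamma\|R\|\lesssim\eta$ and $\|R\|_{2,\infty}\le16K$. This is (8) with $r=1$, and $F+R=\hat FT$. ∎

### E. Proof of Theorem 1

The batches are disjoint, so each sweep uses a factor and an error block that are independent of everything used before. By Lemmas 7 and 8, sweep $j$ starts from a $\max(2^{-j},\eta^3\epsilon)$-accurate subspace. The last sweep has $r=\eta^3\epsilon$, and hence entrywise error at most $\epsilon$. A union bound over all blocks, sweeps, and regularity events gives failure probability at most $CKL^2e^{-K^2/4}\le L^{-10}$. ∎

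## V. Proof of the Converse

An atom in $P$ makes the ordinary Fisher information infinite. We show that polynomials see only a finite part of it, which is controlled by $J$.

### A. Posterior Moments

Let $\chi_0,\chi_1,\dots$ be the Hermite polynomials, orthonormal under $\varphi$. For $y=e+\rho g$, define

$$G(y)=\big[\mathrm E\{\chi_j(g)\chi_k(g)\mid y\}\big]_{j,k=0}^D,\qquad\Gamma(y)=\|G(y)-I\|_F,$$

and put $\Upsilon(t)=\min(|t|,t^2)$. Appendix B proves the following.

**Lemma 9.** *If $\rho\ge6\sqrt D\,h$, then $\mathrm E\,\Upsilon(\Gamma(y))\le CD^4(\rho/h)^2J(h)$.*

Call $y$ *good* if $\Gamma(y)\le1/2$, and *bad* otherwise. Let $y$ be good and $\phi=\sum_{k<D}c_k\chi_k$. Since $g\chi_k-\chi_k'=\sqrt{k+1}\,\chi_{k+1}$ and $G(y)\succeq I/2$,

$$\big|\mathrm E\{g\phi-\phi'\mid y\}\big|\le\sqrt D\,\Gamma(y)\|c\|\le\sqrt{2D}\,\Gamma(y)\,\mathrm E\{\phi^2\mid y\}^{1/2}.$$

By the Riesz representation, there is a polynomial $s_y$ such that, for all $\phi$ of degree below $D$,

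$$\mathrm E\{g\phi-\phi'\mid y\}=\mathrm E\{\phi\,s_y\mid y\},\qquad \mathrm E\{s_y^2\mid y\}\le2D\,\Gamma(y)^2. \tag{14}$$

### B. Proof of Theorem 2(a)

We may assume that $\hat\theta$ is square integrable. Write $\theta=\rho u$ with $\|u\|=1$, and fix $\rho\ge H/2$. Then $y$ is independent of $u$, and we condition on $y$ as well. Given $u$, the rows $a_m$ are independent. The coordinate $g_m=a_m^{\mathsf T}u$ has its posterior law given $y_m$, and the component of $a_m$ orthogonal to $u$ is an independent standard Gaussian.

Let $\Sigma=\sum_m\Upsilon(\Gamma(y_m))$. We claim that, under this conditioning,

$$\mathrm E\langle u,\hat\theta\rangle\le\big(CD\Sigma/N\big)^{1/2}\big(\mathrm E\|\hat\theta\|^2\big)^{1/2}. \tag{15}$$

Let $k$ be the number of bad rows. Each contributes at least $1/4$ to $\Sigma$, so (15) is trivial if $k>N/2$. Otherwise write $u=u'+u''$, where $u'$ is the projection of $u$ onto the span of the bad rows.

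*1) The component $u'$.* Write the matrix of bad rows as $\mathbf g u^{\mathsf T}+W$, where $Wu=0$. Then

$$\|u'\|^2=\mathbf g^{\mathsf T}(\mathbf g\mathbf g^{\mathsf T}+WW^{\mathsf T})^{-1}\mathbf g\le\mathbf g^{\mathsf T}(WW^{\mathsf T})^{-1}\mathbf g .$$

The inverse Wishart mean is $I/(N-k-2)$, and a bad row has $\mathrm Eg_m^2\le1+\Gamma(y_m)\le6\Upsilon(\Gamma(y_m))$. Hence $\mathrm E\|u'\|^2\le24\Sigma/N$, and the Cauchy–Schwarz inequality gives (15) for $u'$.

*2) The component $u''$.* Hold the bad rows fixed, and let $\bar\theta(u)$ be the mean of $\hat\theta$ over the good rows, given $u$. We differentiate it along the sphere in a unit direction $v\perp u$.

For one good row $a$, put $g=a^{\mathsf T}u$ and $w=a^{\mathsf T}v$, and let $\Phi(a)$ be a polynomial of degree at most $D$. Moving $u$ rotates the law of $a$ in the $(u,v)$ plane. Therefore

$$\partial_v\,\mathrm E\Phi=\mathrm E\{g\,\partial_w\Phi-w\,\partial_g\Phi\}=\mathrm E\{w(g\Phi-\partial_g\Phi)\}=\mathrm E\{\Phi\,w\,s_y(g)\}.$$

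The second equality is Gaussian integration by parts in $w$. The third is (14), applied to $\phi(g)=\mathrm E\{w\Phi\mid g\}$, which has degree below $D$.

Now $\hat\theta$ is a finite sum of products of such polynomials in separate rows. The product rule gives

$$\partial_v\bar\theta=\mathrm E\{\hat\theta\,S_v\mid u,\text{ bad rows}\},\qquad S_v=\sum_{m\text{ good}}(a_m^{\mathsf T}v)\,s_{y_m}(g_m).$$

The summands of $S_v$ are independent and centered, so $\mathrm ES_v^2\le2D\Sigma$.

By rotation invariance, given the bad rows and $u'$, the vector $u''$ is uniform on a sphere of radius $\varsigma\le1$ and dimension $N'=N-k-1\ge N/4$. Let $v_1,\dots,v_{N'}$ be an orthonormal basis of its tangent space at $u''$. Conditionally, the divergence theorem on this sphere gives

$$N'\,\mathrm E\langle u'',\bar\theta\rangle=\varsigma^2\,\mathrm E\sum_i\langle v_i,\partial_{v_i}\bar\theta\rangle=\varsigma^2\,\mathrm E\Big\langle\hat\theta,\sum_iv_iS_{v_i}\Big\rangle\le\big(2DN'\Sigma\;\mathrm E\|\hat\theta\|^2\big)^{1/2}.$$

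Averaging over the bad rows and $u'$ completes the proof of (15).

Next average (15) over $y$, using the Cauchy–Schwarz inequality and Lemma 9. Minimizing over the value of $\mathrm E\|\hat\theta\|^2$ then yields

$$\mathrm E\{\|\hat\theta-\theta\|^2\mid\rho\}\ge\rho^2\Big(1-CD^5\,\frac{\rho^2}{h^2}\,\frac{MJ(h)}N\Big),\qquad\rho\ge H/2 .$$

Finally, $\mathrm E\rho^2=H^2$, $\mathrm E\rho^4\le2H^4$, $\Pr\{\rho<H/2\}\le e^{-N/4}$, and $H^2=144Dh^2$. Averaging over $\rho$ proves (a). ∎

### C. Proof of Theorem 2(b)

Draw $w\sim\mathcal N(0,(1-H^2)I_N/N)$. Then $\sqrt N(\theta+w)$ is standard Gaussian, so $y+Aw$ is distributed as the first column of (1). Generate the other columns from $A$, run the RPCA algorithm, and return $\hat\theta=A^+\hat z_1-w$, where $\hat z_1$ is the first column of its output. When the algorithm succeeds, the error is at most $\epsilon\sqrt M/\sigma_N(A)$. Moreover, $\sigma_N(A)\ge\sqrt M/2$ except with probability $e^{-M/32}$. ∎

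## VI. Gaussian and Uniform Outliers

### A. The Two Profiles

**Lemma 10.** *Let $p\le1/2$ and $\tau=h/\sigma$. For Gaussian outliers,*

$$J(h)\asymp\frac{\tau^2}{1+\tau^2}+\frac{p^2}{p+\tau}. \tag{16}$$

*For uniform outliers, $J(h)\ge p/C$ for all $h$.*

*Proof.* By scaling, take $\sigma=1$. Write $y=e+hg$ and $q=q_h$. For any square-integrable $\phi$,

$$J(h)\ge\frac{(\mathrm E\,g\phi(y))^2}{\mathrm E\,\phi(y)^2},\qquad \mathrm E\,g\phi(y)=-h\int\phi\,q'.$$

For both laws, $\phi(y)=y$ gives $J\ge h^2/(1+h^2)$. Next let $\phi$ be the indicator of $(0,h)$. The outlier part of $q$ is largest at zero, so

$$\mathrm Eg\phi=h\big(q(0)-q(h)\big)\ge p\big(\varphi(0)-\varphi(1)\big),\qquad \mathrm E\phi^2\le p+h.$$

Hence $J\ge p^2/(C(p+h))$.

For uniform outliers and $h\le1$, let $\phi$ be the indicator of $(1,\infty)$. Then $\mathrm Eg\phi=hq(1)\ge h/C$ and $\mathrm E\phi^2\le Ch$, so $J\ge h/C$. The three bounds together give $J\ge p/C$.

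For Gaussian outliers, $q=p\varphi_h+(1-p)\varphi_s$, where $s^2=1+h^2$ and $\varphi_a$ is the $\mathcal N(0,a^2)$ density. Bounding $q$ below by either summand, and using $\varphi_h/\varphi_s\le s/h$, we get

$$J\le2h^2\int\frac{(p\varphi_h')^2+((1-p)\varphi_s')^2}{q}\le2\min\Big(p,\frac{2p^2s}h\Big)+\frac{2h^2}{s^2}.$$

Together with $J\le1$, this proves (16). ∎

The first term in (16) is what ordinary PCA uses, and it weakens as the error shrinks. The second comes from the clean entries, and it strengthens. They cross at $\tau\asymp p^{2/3}$, where both have order $p^{4/3}$. For uniform outliers, the two edges of the density supply enough information to remove this bottleneck.

### B. Proof of Corollary 3

Up to constants, the second term in (16) dominates for $\tau\le p^{2/3}$, and the first dominates afterwards. Thus, in the Gaussian case,

$$\inf_{0<h\le a}J(h)\asymp\min\{p,\max(p^{4/3},p^2\sigma/a)\}.$$

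Taking $a=1/(12\sqrt D)$ and applying Theorem 2(a) proves part (b).

For part (a), take $\epsilon=L^{-4}$. For either law we have $\kappa\ge\kappa_*/(C\Lambda)$, so Theorem 1 gives $\|\hat Z-Z\|_\infty\le\epsilon$. With probability at least $1-2/L$, no outlier has magnitude at most $2\epsilon$. The test $|y_{ml}-\hat z_{ml}|\le\epsilon$ then selects exactly the clean entries.

It remains to complete the matrix. By [20, Thm. 1], nuclear-norm minimization recovers a rank-$N$ matrix with standard incoherence $\mu$ from entries sampled independently at rate $p\ge C\mu N\log^2(M+L)/M$, with probability tending to one. Gaussian factors have $\mu\le C\log L$ with probability tending to one. Since $\kappa_*\le p$, the sampling condition holds. ∎

### C. Principal Component Pursuit

**Proposition 11.** *Let $Z$ be any matrix of rank $N\le L/2$, independent of $E$. Let $P$ be symmetric with $P(\{0\})=p\le1/2$. The probability that $Z$ minimizes $\|Z'\|_*+\lambda\|Y-Z'\|_1$ for some $\lambda>0$ is at most $6p\sqrt{M/N}+64/(NL)$.*

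*Proof.* Let $U$ and $V$ hold the singular vectors of $Z$. The map $\mathcal P(W)=UU^{\mathsf T}W(I-VV^{\mathsf T})$ is an orthogonal projection of rank $k=N(L-N)\ge NL/2$. Put $\Delta=\mathcal P(\operatorname{sgn}E)$. In the direction $\Delta$, the nuclear norm has derivative zero at $Z$, and the $\ell_1$ loss has one-sided derivative

$$-\|\Delta\|_F^2+\sum_{(m,l)\text{ clean}}|\Delta_{ml}|.$$

The variable $\|\Delta\|_F^2$ has mean $(1-p)k$ and variance at most $2k$. It therefore exceeds $k/4$ except with probability $32/k$. Given that an entry is clean, the second moment of that entry of $\Delta$ is at most the corresponding diagonal element of $\mathcal P$. The sum thus has mean at most $p\sqrt{MLk}$, and it is below $k/4$ except with probability $4p\sqrt{ML/k}$. On both events, $\Delta$ is a descent direction for every $\lambda>0$. ∎

Since $Z+t\Delta$ has rank at most $N$, the same bound applies to the rank-constrained $\ell_1$ loss.

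### D. Unlimited Computation

**Proposition 12.** *Suppose that $P_{\rm out}$ has no atoms. Let $\mathcal C$ be a deterministic completion rule that recovers $Z$, with probability $1-\pi$, from entries sampled independently at rate $(1-1/k)p$, where $k\ge2$ is an integer. Then an exhaustive search recovers $Z$ from $Y$ with probability at least $1-k\pi$.*

*Proof.* Accept an entry of $Y$ if $\mathcal C$ reproduces it from some subset of the other entries. Given those other entries, only finitely many values are accepted. Hence, almost surely, no outlier is accepted.

Color the entries independently and uniformly with $k$ colors, and let $\Omega_j$ be the set of clean entries whose color is not $j$. With probability at least $1-k\pi$, the rule succeeds on every $\Omega_j$. In that case all clean entries are accepted. The decoder then knows $\Omega_1$ and applies $\mathcal C$ to it. ∎

## VII. Conclusion

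For Gaussian factors and a known symmetric error law, one scalar profile controls both a polynomial-time recovery guarantee and a low-degree obstruction, up to logarithmic factors in the rank and in the range of scales. The profile separates the two outlier laws used in [1]. Uniform outliers permit recovery within logarithmic factors of the feasibility boundary, while unit-variance Gaussian outliers lead to the exponent $4/3$. Convex pursuit exploits neither law, and with unlimited computation the unknown locations cost essentially nothing. Removing the logarithms, learning $P$ from the data, and allowing deterministic incoherent matrices are not addressed here.

## Appendix A: Proof of Lemma 4

By scaling, take $h=1$, and write $J=J(1)$, $q=q_1$, and $y=e+g$. The score $s(y)=\mathrm E\{g\mid y\}=-q'(y)/q(y)$ is odd, and Jensen's inequality gives $\mathrm E\exp(s^2/4)\le\sqrt2$. Let $s_0$ be $s$ clipped to $[-K,K]$. Since $J\ge e^{-K}$, we have $J_0\triangleq\mathrm E\,s_0s\ge J/2$. Put $\psi_0=s_0/J_0$ and $\psi=\psi_0*\varphi$. Then

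$$|\psi_0|\le2K/J,\qquad \mathrm E\,\psi_0(y)^2\le2/J.$$

For $|d|\le1$ and $k\le2$, we have $|\partial_d^k\varphi(g-d)|\le C\exp(2|g|)\varphi(g)$. The Cauchy–Schwarz inequality gives $\omega(t)^2\le C\,\mathrm E\,\psi_0(t+g)^2$, which proves both bounds on $\omega$.

Let $m(d)=\mathrm E\,\psi(e+d)=\mathrm E\,\psi_0(y+d)$. This function is odd, and $m'(d)=\mathrm E\{\psi_0(y+d)s(y)\}$. In particular, $m'(0)=1$. For $|d|\le1/K$, a Gaussian change of measure gives

$$\mathrm E\,\psi_0(y+d)^2=\mathrm E\{\psi_0(y)^2\exp(dg-d^2/2)\}\le C/J,$$

as one sees by treating $|g|\le K$ and $|g|>K$ separately. Hence $|m'|\le C$ on $[-1/K,1/K]$.

Differentiating the Gaussian kernel gives $|m^{(k)}|\le(2K/J)\sqrt{k!}$ everywhere. Let $T$ be the degree-$K$ Taylor polynomial of $m'$ at zero. On $[-1/K,1/K]$,

$$|m''-T'|\le\frac{2Ke^K\sqrt{(K+2)!}}{K^K\,K!}\le1,$$

and so $|T|\le C$ there. Markov's inequality for polynomials gives $|T'|\le CK^3$ on the same interval. Thus $|b''|=|m''|\le CK^3$. ∎

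## Appendix B: Proof of Lemma 9

By scaling, take $\rho=1$, so that $v\triangleq h^2\le1/(36D)$. Write $q=q_h$ and $\mathcal I=J(h)/h^2$. The density of $y$ is $\bar q=q*\tilde\varphi$, where $\tilde\varphi$ is the $\mathcal N(0,1-v)$ density.

We first express each entry of $G(y)-I$ through a convolution with $q$. The functions $f_k=\chi_k\sqrt\varphi$ are orthonormal in $L^2(\mathbb R)$ and satisfy

$$tf_k=\sqrt{k+1}\,f_{k+1}+\sqrt k\,f_{k-1},\qquad 2f_k'=\sqrt k\,f_{k-1}-\sqrt{k+1}\,f_{k+1}.$$

On the span of $f_0,\dots,f_k$, differentiation thus has norm at most $\sqrt{k+1}$, and multiplication by $t$ has norm at most $2\sqrt{k+1}$. Fix $j,k\le D$ and put $f=f_jf_k$. The Leibniz rule and the Cauchy–Schwarz inequality give

$$\int(1+t^2)|f^{(2i)}|\le9\cdot4^i(D+2i)^{i+1}.$$

For $i\ge1$, use $D+2i\le3Di$ and $i^i/i!\le\exp(i)$. It follows that the series

$$\tilde f=\sum_{i\ge0}\frac{(-v/2)^i}{i!}f^{(2i)}$$

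converges in this weighted norm, with $\int(1+t^2)|\tilde f|\le63D$. Taking Fourier transforms shows that $\tilde f$ convolved with the $\mathcal N(0,v)$ density equals $f$. Therefore $w=\tilde f-\delta_{jk}\tilde\varphi$ satisfies

$$G_{jk}(y)-\delta_{jk}=\frac{(w*q)(y)}{\bar q(y)},\qquad\int w=0,\qquad\int(1+t^2)|w|\le\beta\triangleq65D.$$

Next put $\Delta_t(y)=\sqrt{q(y-t)}-\sqrt{q(y)}$, so that $\int\Delta_t^2\,dy\le t^2\mathcal I/4$. Define

$$S(y)=\int|w(t)|\Delta_t(y)^2\,dt,\qquad S_0(y)=\int\tilde\varphi(t)\Delta_t(y)^2\,dt .$$

Then $\int S\le\beta\mathcal I/4$ and $\int S_0\le\mathcal I/4$.

Since $q(y-t)-q(y)=2\sqrt q\,\Delta_t+\Delta_t^2$ and $\int w=0$, we have $|w*q|\le2\sqrt{q\beta S}+S$. The triangle inequality in $L^2(\tilde\varphi)$ gives $\sqrt q\le\sqrt{\bar q}+\sqrt{S_0}$. Hence

$$|w*q|\le2\sqrt{\bar q\beta S}+(\beta S_0+2S).$$

Use $\Upsilon(t)\le t^2$ where the first term is the larger, and $\Upsilon(t)\le|t|$ elsewhere. This yields

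$$\mathrm E\,\Upsilon(G_{jk}-\delta_{jk})\le\int\big(16\beta S+2\beta S_0+4S\big)\,dy\le CD^2\mathcal I .$$

The function $t\mapsto\min(\sqrt t,t)$ is concave and vanishes at zero, so it is subadditive. Thus $\Upsilon(\Gamma)\le\sum_{j,k}\Upsilon(G_{jk}-\delta_{jk})$, and summing the $(D+1)^2$ bounds proves the lemma. ∎
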